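\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\mc}{\mathcal}
\newcommand{\ov}{\overline}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Sharp Generalization and Robustness Bounds beyond Uniform Convergence for the Batched Weighted Average Algorithm with Markov Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine, up to universal constants, the worst-case excess loss of the batched weighted average algorithm on V-geometrically ergodic Markov data. The generalization bound of Cuong, Ho and Dinh depends on a covering number of the hypothesis space. We replace it by a soft Rademacher complexity of the prior, and we prove a matching lower bound for arbitrary hypothesis spaces and learning rates. It follows that the algorithm can generalize long before the empirical losses converge uniformly. On a H\"older ball with entropy exponent $p>2$, the capacity term in the sample size falls from $\epsilon^{-4-2p}$ to the optimal $\epsilon^{-1-p/2}$, whereas uniform convergence needs $\epsilon^{-p}$ examples even for independent data. The upper bound extends to arbitrary label noise and to spaces with infinite covering numbers.
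\end{abstract}

\section{Introduction}
A standard reason for averaging many hypotheses is that the average should overfit less than the output of empirical risk minimization (ERM) \cite{FMS}. The batched weighted average (BWA) algorithm follows this principle. It multiplies a prior by the weights $\alpha^{n l_S(h)}$, where $l_S$ is the empirical $L_1$-loss on $n$ examples, and predicts with the weighted mean.

Cuong, Ho and Dinh \cite{CHD} proved that this algorithm generalizes on V-geometrically ergodic Markov data. Their sample size for accuracy $\epsilon$ has a \emph{volume term}, which reflects the prior mass of the good hypotheses, and a \emph{capacity term} of order $(\epsilon^{-2}\ln \mc N)^2$, where $\mc N$ is a covering number at a radius of order $\epsilon$. Their proof first makes all empirical losses accurate. At that point ERM has already succeeded, so no refinement of this argument can show an advantage of averaging.

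In this paper, we identify the quantity that governs the overfitting of the BWA algorithm. It is a soft Rademacher complexity, in which the supremum over hypotheses is replaced by a log-partition function under the prior. Theorem \ref{thm:upper} bounds the excess loss by this complexity, with no assumption on the capacity of the hypothesis space. Theorem \ref{thm:lower} shows that the bound has the right worst-case order, simultaneously in the hypothesis space, the sample size, the confidence, $\alpha$, the prior mass of the optimum, and the ergodicity parameters.

One consequence is that, for fixed $\alpha$, covering numbers matter only down to radius $\sqrt\epsilon$. Suppose that the logarithm of the covering number at radius $u$ has order $u^{-p}$ with $p>2$, as for H\"older balls of smoothness $q$ in dimension $d>2q$. For fixed $\alpha$ and fixed ergodicity parameters, the capacity terms compare as follows.
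\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
Theorem 1 of \cite{CHD} & $\epsilon^{-4-2p}$\\
Best possible through uniform convergence & $\epsilon^{-p}$\\
This paper (upper and lower bound) & $\epsilon^{-1-p/2}$\\
\hline
\end{tabular}
\end{center}
The volume term is still present, so there is no conflict with minimax lower bounds over the whole ball.

The main idea of the upper bound is to control one convex function of the sample, its log-partition function, instead of the loss of every hypothesis. For the lower bound, we hide a weak signal in random labels and show that the weights prefer to fit the noise. We also give a robustness bound for arbitrary label noise and two applications.

\section{Related Work}
The analysis in \cite{CHD} combines the volume argument of Freund et al.\ \cite{FMS} with the uniform convergence bound of Zou et al.\ \cite{ZXC}, whose effective sample size has order $\sqrt n$. Stronger tools are now available. They include bounded difference inequalities for geometrically ergodic chains \cite{DG,HLMV} and maximal inequalities for Markov and mixing data \cite{Rio98,BP,DM}. Used for uniform convergence, they cannot pass the second line of the table. We use the inequality of \cite{HLMV}, and we borrow from Rio \cite{Rio98} the idea of symmetrizing through maximal couplings.

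PAC-Bayesian bounds \cite{Cat,Zhang} avoid covering numbers, and our use of the Gibbs variational formula comes from them. Versions for dependent data appear in \cite{AW,BRH,KA}. For general bounded losses, the usual oracle inequality contains a term proportional to $\ln(1/\alpha)$, which does not vanish for fixed $\alpha$. Results such as \cite{HNDN} avoid this term under a Bernstein condition, which we do not assume. For independent data, Maurer \cite{Mau} gives data-dependent bounds at all temperatures, and Gr\"unwald and Mehta \cite{GM} unify PAC-Bayesian and Rademacher upper bounds. Overfitting at a fixed temperature was exhibited by Gr\"unwald and Langford \cite{GL}, and Zhu et al.\ \cite{ZOS} find the worst limiting error in classification when the hypothesis space is unrestricted. The device of making one good hypothesis compete with many that fit noise goes back to \cite{GL}.

Soft maxima of Gaussian processes were studied by Chu and Raginsky \cite{CR}. Chaining was combined with PAC-Bayesian bounds in \cite{AB}, and Liu \cite{Liu} truncates an entropy integral at the mutual information. Our Lemma \ref{lem:basic}(e) is an elementary estimate of the same kind. What is new here, to our knowledge even for independent data, is the finite-sample, two-sided description of the excess loss of the algorithm for each hypothesis space and each $\alpha$.

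\section{Preliminaries}
We first describe the data and the hypotheses. We then introduce the complexity measure and state two known results about Markov chains. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. Any other dependence of constants is stated.

\subsection{V-geometrically Ergodic Markov Chain}
Let $\mc Z=\mc X\times\mc Y$, with $\mc X\subset\mathbb R^d$ and $\mc Y\subset\mathbb R$ compact. We write $\|P_1-P_2\|_{TV}=2\sup_A|P_1(A)-P_2(A)|$.

\begin{definition}\label{def:vgeo}
A Markov chain on $\mc Z$ with kernel $P$ and stationary distribution $\pi$ is V-geometrically ergodic with parameters $(\gamma,\rho,B)$, where $0<\rho<1$, if some measurable $V:\mc Z\to[1,\infty)$ satisfies $\int V d\pi<B$ and
\[ \|P^k(\cdot|z)-\pi\|_{TV}\le\gamma\rho^kV(z)\qquad(z\in\mc Z,\ k\ge1). \]
\end{definition}

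For a sample of size $n$, we define a time scale $\tau$ and an effective sample size $m$ by
\[ \tau=\left\lceil\frac{\ln(300\max\{1,\gamma B\})}{\ln(1/\rho)}\right\rceil,\qquad m=\lfloor n/\tau\rfloor . \]
The chain with kernel $P^\tau$ is called the \emph{skeleton}. With $\theta=1/300$, it satisfies
\begin{equation}\label{eq:skel}
\|P^{k\tau}(\cdot|z)-\pi\|_{TV}\le\theta^kV(z)/B\qquad(k\ge1).
\end{equation}

\subsection{Settings}
The sample $S=(Z_i)_{i=1}^n=(X_i,Y_i)_{i=1}^n$ comes from a chain as in Definition \ref{def:vgeo}. Its initial distribution enters only through $v=\max\{1,\E V(Z_1)/B\}$, which we assume finite. A stationary chain has $v=1$.

The hypothesis space $\mc H$ is a set of functions from $\mc X$ to $\mc Y$. It carries a $\sigma$-algebra for which singletons and the map $(h,x)\mapsto h(x)$ are measurable, and a probability measure $\mu$, the prior. We assume no smoothness. Let $D=\sup_{h,h'}\|h-h'\|_\infty>0$. This is at most the loss bound $M=\sup_{h,x,y}|h(x)-y|$ used in \cite{CHD}. Let $\mc N(\mc H,u)$ be the least number, possibly infinite, of closed sup-norm balls of radius $u$ that cover $\mc H$. Put
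\[ l_S(h)=\frac1n\sum_{i=1}^n|h(X_i)-Y_i|,\qquad l(h)=\E_{(X,Y)\sim\pi}|h(X)-Y|. \]
As in \cite{CHD}, the optimal loss $\gamma^*$ is the $\mu$-essential infimum of $l$, and
\[ \mc V_\epsilon=\mu\{h:l(h)\le\gamma^*+\epsilon\}\qquad(\epsilon\ge0). \]

\subsection{Soft Rademacher Complexity}
For a bounded measurable $u:\mc H\to\mathbb R$, let $\Phi(u)=\ln\int e^{u}d\mu$. Inside $\Phi$, the letter $h$ is the variable of integration. The functional $\Phi$ is convex, monotone and $1$-Lipschitz in the sup norm, and $\Phi(u+a)=\Phi(u)+a$ for constants $a$. Writing $Q(u)=\int u\,dQ$, the Gibbs variational formula reads
\begin{equation}\label{eq:gibbs}
\Phi(u)=\max_Q\{Q(u)-\KL(Q\|\mu)\},
\end{equation}
where the maximum over probability measures is attained at $dQ\propto e^ud\mu$.

\begin{definition}
Let $\sigma_1,\sigma_2,\dots$ be independent fair signs. For $m\ge1$ and $t>0$, set
\[ \phi_m(t)=\sup_{x_1,\dots,x_m\in\mc X}\E\,\Phi\Big(t\sum_{i=1}^m\sigma_ih(x_i)\Big),\qquad \mc G_m(\mu,t)=\frac{\phi_m(t)}{tm}, \]
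and let $\phi_0=0$. We call $\mc G_m(\mu,t)$ the soft Rademacher complexity of $\mu$, and we write $\mc G_m(\mc H,t)$ for its supremum over all priors on $\mc H$.
\end{definition}

The usual worst-case Rademacher complexity is
\[ \mc R_m=\sup_{x_1,\dots,x_m}\E\sup_{h\in\mc H}\frac1m\sum_{i=1}^m\sigma_ih(x_i). \]
None of these expectations changes if $h$ is replaced by $h^\circ=h-h_0$ for a fixed $h_0\in\mc H$. Note that $|h^\circ|\le D$. Below, an integral $\int_r^D$ is zero when $r\ge D$.

\begin{lemma}\label{lem:basic}
The following hold for all $m\ge1$ and $t>0$.
\begin{enumerate}
\item[(a)] $\phi_m(t)$ is nondecreasing in $m$, and $\mc G_m(\mu,t)$ is nondecreasing in $t$. Moreover, $0\le\mc G_m(\mu,t)\le\min\{\mc R_m,tD^2/2\}$ and $\mc R_m\le D$.
\item[(b)] For $1\le J\le m$, we have $\phi_J(t)\le\phi_m(2t\sqrt{J/m})$ and $J\mc R_J\le2\sqrt{Jm}\,\mc R_m$.
\item[(c)] For any points $(x_i,y_i)$, we have $\E\,\Phi(t\sum_{i=1}^m\sigma_i|h(x_i)-y_i|)\le\phi_m(t)$.
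\item[(d)] For $0<\zeta\le1$, we have $\mc G_m(\mc H,\zeta t)\ge\zeta\,\mc G_m(\mc H,t)$.
\item[(e)] For every $r>0$,
\[ \mc G_m(\mc H,t)\le\min\Big\{r,\frac{tr^2}2\Big\}+\frac C{\sqrt m}\int_{r/4}^D\sqrt{\ln\mc N(\mc H,u)}\,du. \]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Jensen's inequality in $\sigma_m$ gives $\phi_m\ge\phi_{m-1}$. For fixed points, the expectation defining $\phi_m$ is convex and even in $t$ and vanishes at $0$, which gives the monotonicity in $t$. The upper bounds follow, after centering, from $\Phi(u)\le\sup u$, from $\E\ln\le\ln\E$, and from $\cosh x\le e^{x^2/2}$.

(b) Repeat each of $J$ given points $k=\lfloor m/J\rfloor\ge m/(2J)$ times. The coefficients $T_1,\dots,T_J$ of these points are independent sums of $k$ signs. They have the same joint law as $(\sigma_i|T_i|)_i$ with fresh signs. Khintchine's inequality gives $\E|T_i|\ge\sqrt{k/2}\ge\frac12\sqrt{m/J}$. Jensen's inequality in $(|T_i|)_i$ and (a) now give $\phi_m(s)\ge\phi_{kJ}(s)\ge\phi_J(\frac s2\sqrt{m/J})$. The same argument applies with the supremum in place of $\Phi$.

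(c) Condition on all signs except $\sigma_i$. Let $u$ be the sum of the other terms, let $dQ\propto e^ud\mu$, and let $f(h)=|h(x_i)-y_i|$. Then
\[ \E_{\sigma_i}\Phi(u+t\sigma_if)=\Phi(u)+\tfrac12\ln\iint\cosh\big(tf(h)-tf(h')\big)\,dQ(h)\,dQ(h'). \]
This does not decrease when $f(h)$ is replaced by $h(x_i)$. Make the replacement for each $i$ in turn.

(d) Fix $\mu$ and the points. Given $\sigma$, draw $H$ from the maximizer in \eqref{eq:gibbs} for $u=t\sum_i\sigma_ih(x_i)$. Its expected divergence from $\mu$ is at least the mutual information $I(\sigma;H)$, so
\[ \E\Phi(u)\le t\,\E\sum_i\sigma_iH(x_i)-I(\sigma;H). \]
Obtain $\sigma'$ by flipping each sign independently with probability $(1-\zeta)/2$. The strong data processing inequality for uniform signs \cite{AG} states that $I(\sigma';H)\le\zeta^2I(\sigma;H)$. Let $\mu'$ be the law of $H$. Applying \eqref{eq:gibbs} with prior $\mu'$ to the conditional law of $H$ given $\sigma'$, we get
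\[ \E\ln\int e^{\zeta t\sum_i\sigma'_ih(x_i)}d\mu'\ge\zeta t\,\E\sum_i\sigma_i'H(x_i)-I(\sigma';H)\ge\zeta^2\,\E\Phi(u). \]
Divide by $\zeta tm$ and take suprema.

(e) We may assume that the integral is finite. Let $F\subset\mc H$ be a maximal set with pairwise distances greater than $r$. Given the points, let $g_h$ be the first element of $F$ within $r$ of $h$ at all of them. Then
\[ \Phi\Big(t\sum_i\sigma_ih(x_i)\Big)\le t\max_{g\in F}\sum_i\sigma_ig(x_i)+\Phi\Big(t\sum_i\sigma_i(h-g_h)(x_i)\Big). \]
As in (a), the last term has expectation at most $\min\{tmr,t^2mr^2/2\}$. If $r\ge D$, then $|F|=1$ and the maximum has mean zero. Otherwise, Dudley's inequality \cite{BLM} bounds its mean by $C\sqrt m\int_0^D\sqrt{\ln\mc N(F,u)}\,du$. Since $|F|\le\mc N(\mc H,r/2)$, the integral over $[0,r/2]$ is at most $2\int_{r/4}^{r/2}\sqrt{\ln\mc N(\mc H,u)}\,du$. \qed
\end{proof}

\subsection{Concentration and Coupling}
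A function has \emph{differences bounded by $a$} if changing one argument changes its value by at most $a$. The first result we need is a special case of Lemma 1 and Theorem 3 of \cite{HLMV}.

\begin{lemma}\label{lem:hlmv}
Let $(U_i)_{i\ge0}$ be an irreducible aperiodic chain with kernel $P_0$ and stationary distribution $\pi$. Let $\mc C$ be a nonempty measurable set and $T=\min\{k\ge1:U_k\in\mc C\}$. Suppose that all $z\in\mc C$ satisfy $\E_z2^T\le5$ and $\|P_0^k(\cdot|z)-\pi\|_{TV}\le8\cdot2^{-k}$ for $k\ge0$. If $F=F(U_0,\dots,U_{m-1})$ has differences bounded by $1$, then for $z\in\mc C$ and $s>0$,
\[ |\E_zF-\E_\pi F|\le32,\qquad\Prb_z(F-\E_zF>s)\le e^{-cs^2/m}. \]
\end{lemma}

The second is the maximal coupling of Goldstein \cite{Gol}; see also \cite[Chapter 5]{Rio17}.

\begin{lemma}\label{lem:coupling}
Let $(U_i)_{i\in\mathbb Z}$ be a stationary chain on $\mc Z$ with kernel $P_0$ and marginal $\pi$. On an extended probability space there is a copy $(U_i^*)_{i\ge1}$ of $(U_i)_{i\ge1}$, independent of $(U_i)_{i\le0}$, such that for every $k\ge1$,
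\[ \Prb(U_k\ne U_k^*)\le\tfrac12\int\|P_0^k(\cdot|z)-\pi\|_{TV}\,\pi(dz). \]
\end{lemma}

\section{The Batched Weighted Average Algorithm}
Given $\alpha\in(0,1)$, write $\eta=\ln(1/\alpha)$ and $\lambda=\eta n$. The BWA algorithm of \cite{CHD} computes
\[ Q_n(dh)=\frac{\alpha^{nl_S(h)}\mu(dh)}{\int\alpha^{nl_S}d\mu},\qquad\ov h_n(x)=\int h(x)\,Q_n(dh). \]
We analyze it without modification. It does not need to know $(\gamma,\rho,B)$. By \eqref{eq:gibbs}, $Q_n$ minimizes $\lambda Q(l_S)+\KL(Q\|\mu)$. By convexity of the loss, $l(\ov h_n)\le Q_n(l)\le\gamma^*+D$.

\section{Generalization Bound for BWA Algorithm}
In this section, we bound the excess loss by a log-partition function of $l-l_S$. Two lemmas about the stationary skeleton control the mean and the upper tail of this function. For $z=(x,y)$, write $f_z(h)=l(h)-|h(x)-y|$.

\begin{lemma}\label{lem:mean}
If $(U_i)$ is the stationary skeleton, then for all $m\ge1$ and $t>0$,
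\[ \E\,\Phi\Big(t\sum_{i=1}^mf_{U_i}\Big)\le\phi_m(16t)+16tD\sqrt m. \]
\end{lemma}

\begin{proof}
\emph{Sparse independent sums.} Consider at most $m$ independent pairs $(W_i,W_i')$, each with both marginals $\pi$. Let $J$ count the pairs with $W_i\ne W'_i$, suppose that $\E J\le\nu$, and put $\Delta=\sum_i(f_{W_i}-f_{W'_i})$. The summands are independent and centered. Symmetrization, convexity and Lemma \ref{lem:basic}(c), applied conditionally on the pairs to the $J$ indices where they differ, give
\[ \E\Phi(s\Delta)\le\E\Phi\Big(2s\sum_i\sigma_i(f_{W_i}-f_{W_i'})\Big)\le\E\,\phi_J(4s)\qquad(s>0). \]
When $J\le2\nu$, we use Lemma \ref{lem:basic}(b). When $J>2\nu$, we use $\phi_J(4s)\le4sDJ\le8sD(J-\E J)$. Since $\mathrm{Var}\,J\le\nu$, we obtain
\begin{equation}\label{eq:sparse}
\E\Phi(s\Delta)\le\phi_m\big(8s\sqrt{2\nu/m}\big)+8sD\sqrt\nu.
\end{equation}

\emph{Decomposition of the chain.} Choose $L\ge0$ with $2^{L-1}<m\le2^L$. We construct sequences $U^{(L)},\dots,U^{(0)}$ of length $2^L$ such that $U^{(j)}$ consists of independent stationary blocks of length $2^j$. Start with $U^{(L)}=(U_i)_{1\le i\le2^L}$. To pass from $U^{(j+1)}$ to $U^{(j)}$, apply Lemma \ref{lem:coupling} independently in each block: keep the first half, and replace the second half by its coupled copy. By \eqref{eq:skel}, the $k$th entry of a second half changes with probability at most $\theta^k$.

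For $0\le j<L$ and $1\le k\le2^j$, let $\Delta_{j,k}$ be the sum of $f_{U_i^{(j+1)}}-f_{U_i^{(j)}}$ over the indices $i\le m$ with $i\equiv2^j+k\pmod{2^{j+1}}$. There are at most $m2^{-j}$ such indices, and they lie in different blocks of $U^{(j+1)}$. Hence \eqref{eq:sparse} applies to $\Delta_{j,k}$ with $\nu_{j,k}=m2^{-j}\theta^k$.

The entries of $U^{(0)}$ are independent. Let $(U_i')$ be a further independent sample from $\pi$, and set $\Delta_*=\sum_{i\le m}(f_{U_i^{(0)}}-f_{U'_i})$ and $\nu_*=m$. If $a$ ranges over $*$ and all pairs $(j,k)$, then $\sum_a\Delta_a=\sum_{i\le m}(f_{U_i}-f_{U_i'})$, and
\[ \Sigma:=\sum_a\sqrt{\nu_a/m}\le1+\frac1{1-2^{-1/2}}\cdot\frac{\sqrt\theta}{1-\sqrt\theta}<\sqrt2. \]
The weights $w_a=\sqrt{\nu_a/m}/\Sigma$ sum to one. Jensen's inequality in $U'$, convexity and \eqref{eq:sparse} yield
\[ \E\Phi\Big(t\sum_{i\le m}f_{U_i}\Big)\le\sum_aw_a\,\E\Phi\Big(\frac{t\Delta_a}{w_a}\Big)\le\phi_m(8\sqrt2\,\Sigma t)+8\Sigma tD\sqrt m, \]
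which proves the lemma. \qed
\end{proof}

Lemma \ref{lem:hlmv} needs a bound on return times, which is not part of Definition \ref{def:vgeo}. The next proof derives one with universal constants. Let $\|W\|_{\psi_2}=\inf\{s>0:\E e^{W^2/s^2}\le2\}$ be the sub-Gaussian norm.

\begin{lemma}\label{lem:tail}
Let $(U_i)$ be the stationary skeleton. If $F=F(U_1,\dots,U_m)$ is a symmetric function with differences bounded by $1$, then $\|(F-\E F)_+\|_{\psi_2}\le C\sqrt m$.
\end{lemma}

\begin{proof}
Let $\mc C=\{V\le8B\}$, so that $\pi(\mc C)\ge7/8$, and let $T=\min\{k\ge1:U_k\in\mc C\}$. Put
\[ q_k(z)=\Prb_z(T>k),\qquad a_k=\Prb_\pi(T>k),\qquad b_k=\sup_{z\in\mc C}q_k(z). \]
Decomposing according to the last visit to $\mc C$ among the times $1,\dots,k$ gives
\[ 1-q_k(z)=\sum_{j=1}^k\int_{\mc C}q_{k-j}\,dP^{j\tau}(\cdot|z),\qquad1-a_k=\sum_{j=1}^k\int_{\mc C}q_{k-j}\,d\pi. \]
Subtracting and using \eqref{eq:skel}, we find that $|q_k-a_k|\le e_k:=4\sum_{j=1}^k\theta^jb_{k-j}$ on $\mc C$. The second identity also gives $a_k-a_{k+1}=\int_{\mc C}q_k\,d\pi\ge\frac78a_k-e_k$. Thus
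\[ b_k\le a_k+e_k,\qquad a_{k+1}\le a_k/8+e_k. \]
We claim that $a_k\le4^{-k}$ and $b_k\le2\cdot4^{-k}$. We have $a_0=1$. If the claim holds for $a_k$ and for all $b_j$ with $j<k$, then
\[ e_k\le4^{-k}\frac{32\theta}{1-4\theta}\le\frac{4^{-k}}8, \]
and it follows for $b_k$ and $a_{k+1}$. Consequently $\E_z2^T=1+\sum_{k\ge0}2^kq_k(z)\le5$ on $\mc C$. The other assumptions of Lemma \ref{lem:hlmv}, including irreducibility and aperiodicity, follow from \eqref{eq:skel}.

Let $F'=F(U_T,\dots,U_{T+m-1})$. The strong Markov property and Lemma \ref{lem:hlmv} give $\Prb(F'-\E F>32+s)\le e^{-cs^2/m}$. By symmetry of $F$, we have $|F-F'|\le\min\{T,m\}\le\sqrt{mT}$. Finally, $\|\sqrt T\|_{\psi_2}\le C$ because $a_k\le4^{-k}$. The triangle inequality completes the proof. \qed
\end{proof}

We can now prove the generalization bound.

\begin{theorem}\label{thm:upper}
Let $S$ be V-geometrically ergodic with parameters $(\gamma,\rho,B)$, and let $n\ge\tau$. For all $\alpha,\delta\in(0,1)$ and all $\epsilon\ge0$ with $\mc V_\epsilon>0$, with probability at least $1-\delta$,
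\begin{equation}\label{eq:main}
l(\ov h_n)-\gamma^*\le\epsilon+\frac{\ln(1/\mc V_\epsilon)}{\eta n}+16\,\mc G_m(\mu,16\eta\tau)+CD\sqrt{\frac{\ln(2v/\delta)}m}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\mu_\epsilon$ be $\mu$ conditioned on $\{l\le\gamma^*+\epsilon\}$, so that $\KL(\mu_\epsilon\|\mu)=\ln(1/\mc V_\epsilon)$. Define
\[ \wt f_z=f_z-\mu_\epsilon(f_z),\qquad\Gamma(z_1,\dots,z_n)=\frac1\lambda\Phi\Big(\eta\sum_{i=1}^n\wt f_{z_i}\Big). \]
The minimizing property of $Q_n$ and \eqref{eq:gibbs} give
\begin{align}
\lambda Q_n(l)&=\big[\lambda Q_n(l_S)+\KL(Q_n\|\mu)\big]+\big[\lambda Q_n(l-l_S)-\KL(Q_n\|\mu)\big]\notag\\
&\le\lambda\mu_\epsilon(l_S)+\ln(1/\mc V_\epsilon)+\Phi\big(\lambda(l-l_S)\big)\notag\\
&=\lambda\mu_\epsilon(l)+\ln(1/\mc V_\epsilon)+\lambda\Gamma(S).\label{eq:basic}
\end{align}
Since $l(\ov h_n)\le Q_n(l)$ and $\mu_\epsilon(l)\le\gamma^*+\epsilon$, it remains to bound $\Gamma(S)$ by the last two terms of \eqref{eq:main}. We have $|\wt f_z|\le2D$ and $|\wt f_z-\wt f_{z'}|\le2D$. In particular, $\Gamma$ is symmetric with differences bounded by $2D/n$.

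Suppose first that the chain is stationary, and put $t=\eta\tau$. Dropping the last $n-m\tau$ terms and using convexity, we get
\[ \Gamma(S)\le\frac{2D}m+\frac1{\lambda\tau}\sum_{j=1}^\tau F_j,\qquad F_j=\Phi\Big(t\sum_{i=0}^{m-1}\wt f_{Z_{j+i\tau}}\Big). \]
Each $F_j$ is a symmetric function of a stationary skeleton, with differences bounded by $2tD$. Since $\E\mu_\epsilon(f_{Z_i})=0$, Lemma \ref{lem:mean} gives $\E F_j\le\phi_m(16t)+16tD\sqrt m$. By Lemma \ref{lem:tail} and the triangle inequality, the average of the variables $(F_j-\E F_j)_+$ has $\psi_2$-norm at most $CtD\sqrt m$. As $\lambda\ge tm$, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:stat}
\Gamma(S)\le16\,\mc G_m(\mu,16t)+CD\sqrt{\ln(2/\delta)/m}.
\end{equation}

For a general initial distribution, let $k=\lceil\ln(2v/\delta)\rceil$ and $S'=(Z_{k\tau+i})_{i=1}^n$. By \eqref{eq:skel} and the Markov property, the probability of any event for $S'$ is within $\theta^kv/2\le\delta/2$ of its stationary value. So \eqref{eq:stat} holds for $S'$ with probability at least $1-\delta$. By symmetry of $\Gamma$,
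\[ |\Gamma(S)-\Gamma(S')|\le2D\min\{1,k\tau/n\}\le2D\sqrt{k/m}, \]
and \eqref{eq:main} follows. \qed
\end{proof}

By Lemma \ref{lem:basic}(a), the complexity term is at most $C\min\{\mc R_m,\eta\tau D^2\}$. Theorem \ref{thm:upper} therefore contains both a Rademacher bound and a PAC-Bayesian oracle inequality. It can be polynomially smaller than both, as the following covering number version shows.

\begin{corollary}\label{cor:size}
Let $\epsilon\in(0,D]$, $\delta\in(0,1)$ and $r=2^{-8}\max\{\epsilon,\sqrt{\epsilon/(\eta\tau)}\}$. If
\[ n\ge\frac{4\ln(1/\mc V_{\epsilon/4})}{\epsilon\ln(1/\alpha)}+\frac{C\tau}{\epsilon^2}\left[D^2\ln\frac{2v}\delta+\Big(\int_r^D\sqrt{\ln\mc N(\mc H,u)}\,du\Big)^2\right], \]
then $\Prb\big(l(\ov h_n)-\gamma^*\le\epsilon\big)\ge1-\delta$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:upper} with $\epsilon/4$, and Lemma \ref{lem:basic}(e) with radius $4r$ and $t=16\eta\tau$. The volume term is at most $\epsilon/4$, and so is $16\min\{4r,8tr^2\}$. Since $m\ge n/(2\tau)$, the two terms of order $m^{-1/2}$ sum to at most $\epsilon/4$ when $C$ is large. \qed
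\end{proof}

For comparison, Theorem 1 of \cite{CHD} needs $n\ge c\,(A+A^2/\ln(1/\rho))$, where
\[ A=M^2\epsilon^{-2}\big(\ln(2/\delta)+\ln(1+\gamma B)+\ln\mc N\big) \]
and $\mc N$ is taken at a radius of order $\epsilon$. For stationary data, the second term of Corollary \ref{cor:size} is never larger, up to universal constants in the bound and in the radius. The first term is smaller than the corresponding condition on $n$ in the proof of that theorem.

Now suppose that $\ln\mc N(\mc H,u)=O(u^{-p})$ with $p>2$, and fix $\alpha$, $\delta$ and the chain. The second term is then $O(\epsilon^{-2}r^{2-p})=O(\epsilon^{-1-p/2})$ for every prior. If, for example, $\ln(1/\mc V_{\epsilon/4})$ has order $\epsilon^{-p/2}$, this is also the total sample size. In the same example, the Rademacher bound asks for $\epsilon^{-p}$ examples. The PAC-Bayesian oracle inequality asks for $\epsilon^{-2-p/2}$, even with the best choice of $\alpha$.

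\section{Lower Bound for BWA Algorithm}
In this section, we show that each term of Theorem \ref{thm:upper} is needed. We assume that $B>1$, $\gamma B\ge8$ and $n\ge2\tau$. The hypotheses take values in $[0,1]$, and $\mc Y=[-1,2]$; the extra room in $\mc Y$ will store a clock. So that optimal hypotheses exist, we also assume that the restriction of $\mc H$ to each finite subset of $\mc X$ is closed. Otherwise, $\mc H$ is arbitrary.

\subsection{A Family of Markov Chains}
Let $b=1+\lfloor\ln(\gamma B/4)/\ln(1/\rho)\rfloor$. Since $\ln(300\gamma B)\le12\ln(\gamma B/4)$, we have
\[ b\le\tau\le12b,\qquad mb\le n\le2m\tau\le24mb. \]
Fix a point $x_0$ and a distribution $\nu$ on $\mc X\times\{\pm1\}$. Each time $j\in\mathbb Z$ receives an independent \emph{innovation} with three independent parts: a mark, present with probability $1/b$; a draw from $\nu$; and a fair sign.

Let $A_i$ be the time elapsed at $i$ since the latest mark at or before $i$, truncated at $b$. If $A_i<b$, time $i$ belongs to the \emph{run} started at $j=i-A_i$, and $(X_i,\sigma_i)$ is the draw at $j$. If $A_i=b$, time $i$ is \emph{idle}, $X_i=x_0$, and $\sigma_i$ is the fair sign at $i$. Set
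\[ Y_i=\tfrac12+\sigma_i\big(\tfrac12+A_i/b\big). \]
Since $Y_i$ determines $(\sigma_i,A_i)$, the sequence $(X_i,Y_i)$ is a stationary Markov chain. From points of $\mc Z$ not of this form, let the kernel jump to $\pi$. The state depends only on the last $b$ innovations, so $P^k(\cdot|z)=\pi$ for $k\ge b$. With $V\equiv\max\{1,B/2\}$, we have $\gamma\rho^kV\ge2$ for $k<b$. Hence the chain has parameters $(\gamma,\rho,B)$.

For any $[0,1]$-valued $h$, the loss equals $\sigma_i(Y_i-h(X_i))$. Up to terms that do not depend on $h$, we therefore have
\begin{equation}\label{eq:linear}
l_S(h)=-\frac1n\sum_i\sigma_ih(X_i),\qquad l(h)=-a\,\E_\nu[\sigma h(X)],
\end{equation}
where $a=\Prb(A_1<b)\in[1/2,1]$. Let $w_j$ be the number of times in $[1,n]$ that belong to the run started at $j$, and let $J=\#\{j:w_j>0\}$. Then
\begin{equation}\label{eq:runs}
w_j\le b,\qquad\sum_jw_j\le n,\qquad\E J\le n/b+1\le25m.
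\end{equation}

\subsection{The Worst-Case Excess Loss}
The next lemma treats each prior separately. It shows that a large soft Rademacher complexity causes overfitting, even when half of the prior mass is moved to an optimal hypothesis.

\begin{lemma}\label{lem:overfit}
There is a universal constant $C_0$ with the following property. Let $\mu$ be any prior with $g:=\mc G_m(\mu,\eta\tau/144)\ge C_0D/\sqrt m$. Then there are a stationary chain with parameters $(\gamma,\rho,B)$ and a minimizer $h^*$ of $l$ over $\mc H$ such that the BWA algorithm with prior $(\mu+\delta_{h^*})/2$ satisfies
\[ \Prb\big(l(\ov h_n)-l(h^*)\ge cg\big)\ge1/2. \]
\end{lemma}

\begin{proof}
Put $t_0=\eta\tau/144$, $R=\mc R_m\ge g$ and $\kappa=10^{-6}g/R$. Choose points $x_1,\dots,x_m$ that attain at least half of the supremum defining $\phi_m(t_0)$. Choose $x_1',\dots,x_m'$ that attain at least half of the supremum defining $R$. For $s\in\{\pm1\}^m$, write
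\[ \langle s,h\rangle=\frac1m\sum_{k=1}^ms_kh^\circ(x'_k),\qquad\psi(s)=\max_{h\in\mc H}\langle s,h\rangle, \]
and let $h_s$ be a maximizer. Note that $\psi\ge0$.

Define $\nu$ as follows. Draw an index $k$ uniformly from $\{1,\dots,m\}$. With probability $1-\kappa$, return $x_k$ with a fair sign (a \emph{noise} draw). With probability $\kappa$, return $(x'_k,s_k)$ (a \emph{signal} draw). By \eqref{eq:linear}, $l(h)=-a\kappa\langle s,h\rangle$ up to a constant, so $h_s$ is optimal. We regard the index, the type and the noise sign as parts of the innovation. We choose $s$ uniformly at random, independently of the innovations.

Let $u(h)=\eta\sum_{i=1}^n\sigma_ih^\circ(X_i)$, and let $\widehat h$ be the output of the algorithm with prior $\mu$. With prior $(\mu+\delta_{h_s})/2$, the output is the convex combination of $\widehat h$ and $h_s$ with weights proportional to $e^{\Phi(u)}$ and $e^{u(h_s)}$. We show that $\widehat h$ gets the larger weight and has a large loss.

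\emph{Step 1: the mean of $\Phi(u)$.} Let $T_k$ be the sum of $\sigma_i$ over the times $i\in[1,n]$ in noise runs with index $k$. The vector $(T_k)$ has the law of $(\varepsilon_k|T_k|)$, with fresh fair signs $\varepsilon_k$. Apply Jensen's inequality first in $s$ and the idle signs, and then in $(|T_k|)$. This gives
\[ \E\Phi(u)\ge\E\Phi\Big(\eta\,\E|T_1|\sum_k\varepsilon_kh^\circ(x_k)\Big). \]
For $1\le j\le n-b+1$, consider the event that a noise run with index $1$ starts at $j$ and has length $b$. It has probability at least $1/(2ebm)$. Any two of these events are disjoint or independent. The number $N$ of them that occur therefore satisfies $\E N\ge1/(4e)$ and $\E N^2\le\E N+(\E N)^2$. By the Cauchy--Schwarz inequality, $\Prb(N\ge1)\ge1/12$. Averaging over the noise signs gives $\E|T_1|\ge b\,\Prb(N\ge1)\ge\tau/144$. Hence
\[ \E\Phi(u)\ge t_0mg/2\ge\lambda g/576. \]

\emph{Step 2: the variance of $\Phi(u)$.} We use the Efron--Stein inequality \cite{BLM}. At most $2n$ innovations affect the sample. Resampling one changes at most $b$ pairs $(X_i,\sigma_i)$. It changes at most one pair unless the old or the new innovation is marked, which has probability at most $2/b$. Each changed pair moves $u$ by at most $2\eta D$. So the innovations contribute at most
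\[ \tfrac12\cdot2n\cdot4\eta^2D^2(2b+1)\le12\lambda^2D^2/m. \]
Resampling $s_k$ moves $u$ by at most $2\eta DN_k$, where $N_k$ is the sum of $w_j$ over the runs with index $k$. Conditioning on the marks and using \eqref{eq:runs}, we get $\E N_k^2\le nb/m+n^2/m^2\le2n^2/m^2$. So the coordinates of $s$ contribute at most $4\lambda^2D^2/m$. In total, $\mathrm{Var}(\Phi(u)/\lambda)\le16D^2/m$.

\emph{Step 3: the optimal hypothesis.} The function $\psi$ has mean in $[R/2,R]$ and differences bounded by $2D/m$, so its variance is at most $D^2/m$. Given $s$, the variable $u(h_s)/\lambda$ has mean $a\kappa\psi(s)$. Its conditional variance is at most $2bD^2/n\le2D^2/m$, because terms at distance at least $b$ are independent.

\emph{Step 4: the loss of $\widehat h$.} Let $O$ be the set of indices of the signal runs that meet $[1,n]$. It is determined by the innovations, and $\E|O|\le25\kappa m$. We have $\langle s,\widehat h\rangle\le W+W'$, where
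\[ W=\frac1m\sup_{h\in\mc H}\sum_{k\in O}s_kh^\circ(x'_k)\ge0,\qquad W'=\frac1m\sum_{k\notin O}s_k\widehat h^\circ(x'_k). \]
Lemma \ref{lem:basic}(b) gives $\E W\le2R\,\E\sqrt{|O|/m}\le R/100$, so $\Prb(W>R/16)\le1/4$. Given the innovations, $\widehat h$ depends on $s$ only through $(s_k)_{k\in O}$. Hence $W'$ has mean zero and variance at most $D^2/m$.

\emph{Step 5: conclusion.} The four variables $\Phi(u)/\lambda$, $\psi(s)$, $u(h_s)/\lambda-a\kappa\psi(s)$ and $W'$ have variance at most $16g^2/C_0^2$. For large $C_0$, Chebyshev's inequality puts all four within $10^{-4}g$ of their means with probability at least $3/4$. With probability at least $1/2$, we also have $W\le R/16$. On this event,
\[ u(h_s)/\lambda\le2\kappa R+10^{-4}g\le(1/576-10^{-4})g\le\Phi(u)/\lambda \]
and $\psi(s)-\langle s,\widehat h\rangle\ge R/4$. Thus $\widehat h$ has weight at least $1/2$. Since $l$ is affine by \eqref{eq:linear},
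\[ l(\ov h_n)-l(h_s)\ge a\kappa R/8\ge10^{-6}g/16. \]
Finally, fix a value of $s$ for which the conditional probability of this event is at least $1/2$. \qed
\end{proof}

For $K\ge1$, let $\mc E(n,\delta,K)$ be the infimum of the numbers $\epsilon\ge0$ such that $\Prb(l(\ov h_n)-\gamma^*>\epsilon)\le\delta$ for all stationary chains with parameters $(\gamma,\rho,B)$ and all priors on $\mc H$ with $\mc V_0\ge e^{-K}$. This is the best guarantee that can be stated in terms of $\mc H$, $\alpha$ and these parameters.

\begin{theorem}\label{thm:lower}
Under the assumptions of this section, for all $\alpha\in(0,1)$, $K\ge1$ and $\delta\in(0,1/16]$,
\[ \mc E(n,\delta,K)\asymp\min\left\{D,\ \frac K{\eta n}+\mc G_m(\mc H,\eta\tau)+D\sqrt{\frac{\ln(1/\delta)}m}\right\}. \]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{thm:upper} with $\epsilon=0$, Lemma \ref{lem:basic}(d), and $l(\ov h_n)\le\gamma^*+D$. For the lower bound, it suffices to treat the three terms separately, each truncated at $D$.

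Choose $x_0$ such that a maximizer $h_+$ and a minimizer $h_-$ of $h(x_0)$ satisfy $D_0:=h_+(x_0)-h_-(x_0)\ge D/2$. Let $\Prb_\kappa$ denote the construction above when $\nu$ has $X=x_0$ and $\E\sigma=\kappa$. Put $T=\sum_{i=1}^n\sigma_i$. For $\kappa>0$ and a prior with support $\{h_+,h_-\}$, the excess loss is at least $\kappa D_0/4$ whenever $Q_n(\{h_-\})\ge1/2$.

\emph{The confidence term.} Take the uniform prior on $\{h_+,h_-\}$ and
\[ \kappa=\tfrac1{20}\min\{1,\sqrt{\ln(1/\delta)/m}\}. \]
Then $Q_n(\{h_-\})\ge1/2$ when $T\le0$. By conditioning on the marks, the divergence between the laws of the sample under $\Prb_\kappa$ and $\Prb_{-\kappa}$ is at most
\[ \E J\cdot\kappa\ln\frac{1+\kappa}{1-\kappa}\le75m\kappa^2<\tfrac12\ln(1/\delta). \]
The Bretagnolle--Huber inequality \cite[Chapter 2]{Tsy} states that $P_1(E)+P_2(E^c)\ge\frac12e^{-\KL(P_1\|P_2)}$ for every event $E$. By symmetry, $\Prb_{-\kappa}(T>0)=\Prb_\kappa(T<0)$. Hence $\Prb_\kappa(T\le0)>\sqrt\delta/4\ge\delta$, which gives the confidence term. In particular, $\mc E\ge cD/\sqrt m$.

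\emph{The volume term.} By the last bound, we may assume that $K/\lambda\ge8D/\sqrt m$. Use the construction with $b=1$, which gives independent data and also has the required parameters. Give mass $e^{-K}$ to $h_+$ and the rest to $h_-$. Put $y=K/(4\lambda D_0)\ge2/\sqrt n$ and $\kappa=\min\{1,y\}$. By Chebyshev's inequality, $T\le2yn$ with probability at least $3/4$. In that case,
\[ e^{-K}e^{\eta D_0T}\le e^{-K/2}\le1-e^{-K}. \]
So $Q_n(\{h_-\})\ge1/2$, and the excess loss is at least $c\min\{D,K/\lambda\}$.

\emph{The complexity term.} By Lemma \ref{lem:basic}(d), some prior $\mu$ satisfies
\[ g:=\mc G_m(\mu,\eta\tau/144)\ge\mc G_m(\mc H,\eta\tau)/288. \]
If $g<C_0D/\sqrt m$, use $\mc E\ge cD/\sqrt m$. Otherwise, use Lemma \ref{lem:overfit}, whose prior has $\gamma^*=l(h^*)$ and $\mc V_0\ge1/2\ge e^{-K}$. \qed
\end{proof}

We now evaluate the bound for the H\"older balls considered in \cite{CHD}.

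\begin{corollary}\label{cor:holder}
Let $0<q\le1$ and $p=d/q>2$. Let $\mc H$ consist of the $[0,1]$-valued functions in the closed unit ball of $C^q([0,1]^d)$. In the setting of Theorem \ref{thm:lower}, with constants depending only on $d$ and $q$,
\[ \mc E(n,\delta,K)\asymp\min\left\{1,\ \frac K{\eta n}+\sqrt{\frac{\ln(1/\delta)}m}+\min\Big\{(\eta\tau)^{\frac{p-2}{p+2}}m^{-\frac2{p+2}},\ m^{-\frac1p}\Big\}\right\}. \]
\end{corollary}

\begin{proof}
Here $\mc H$ is compact and $D=1$. Put $t=\eta\tau$ and $N_*=\min\{m,(t^2m)^{p/(p+2)}\}$. The inner minimum equals $G=N_*^{1/2-1/p}m^{-1/2}$. We have $\ln\mc N(\mc H,u)\le Cu^{-p}$ \cite{KT}, so Lemma \ref{lem:basic}(e) with $r=N_*^{-1/p}$ gives $\mc G_m(\mc H,t)\le CG$.

If $N_*<1$, then $G$ is dominated by the confidence term. Otherwise, let $N=\lfloor N_*\rfloor$ and take $N$ points at mutual distance at least $cN^{-1/d}$. With $r_0=cN^{-1/p}$, all $2^N$ patterns of values $\frac12\pm r_0$ at these points extend to members of $\mc H$. For the uniform prior on these extensions, Lemma \ref{lem:basic}(b) gives
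\[ \phi_m(t)\ge N\ln\cosh\Big(\tfrac12tr_0\sqrt{m/N}\Big). \]
Since $t\sqrt m\ge N^{1/2+1/p}$, the argument of $\cosh$ is bounded below by a positive constant. On this range, $\ln\cosh y\ge cy$. Hence $\mc G_m(\mc H,t)\ge cr_0\sqrt{N/m}\ge cG$, and Theorem \ref{thm:lower} applies. \qed
\end{proof}

For fixed $\alpha$, $K$, $\delta$ and $(\gamma,\rho,B)$, the exact rate is therefore $n^{-2/(p+2)}$. The exponent $1+p/2$ obtained from Corollary \ref{cor:size} cannot be lowered. If instead $\alpha\to0$ at a fixed sample size, the weights concentrate on empirical minimizers and the bound becomes the slower $m^{-1/p}$.

For $p<2$, the entropy integral converges and the inner minimum is simply omitted. At $p=2$, Theorem \ref{thm:lower} still holds, but we have evaluated its complexity term only up to a logarithmic factor, through Lemma \ref{lem:basic}(e).

\section{Robustness Bound for BWA Algorithm}
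We now let the algorithm see $\wt S=(X_i,Y_i+\xi_i)_{i=1}^n$ in place of $S$. The noise may be unbounded and may depend on the whole sample. The quantities $l$, $\gamma^*$ and $\mc V_\epsilon$ still refer to the clean chain.

\begin{theorem}
Under the assumptions of Theorem \ref{thm:upper}, with probability at least $1-\delta$, the following holds for all $\xi\in\mathbb R^n$ simultaneously. The BWA algorithm trained on $\wt S$ satisfies \eqref{eq:main} with the additional term
\[ \ov\Xi=\frac2n\sum_{i=1}^n\min\{|\xi_i|,D\} \]
on the right-hand side.
\end{theorem}

\begin{proof}
As $h$ varies, $|h(X_i)-Y_i-\xi_i|-|h(X_i)-Y_i|$ stays in an interval of length $2\min\{|\xi_i|,D\}$. So $l_{\wt S}-l_S$ stays in an interval of length $\ov\Xi$. The noisy weights $\wt Q_n$ minimize $\lambda Q(l_{\wt S})+\KL(Q\|\mu)$, and hence
\[ \lambda\wt Q_n(l_S)+\KL(\wt Q_n\|\mu)\le\lambda\mu_\epsilon(l_S)+\ln(1/\mc V_\epsilon)+\lambda\ov\Xi. \]
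Thus \eqref{eq:basic} holds for $\wt Q_n$ with the extra term $\lambda\ov\Xi$. The bound on $\Gamma(S)$ involves only the clean data. \qed
\end{proof}

If $|\xi_i|\le\Xi/2$ for all $i$, then $\ov\Xi\le\Xi$. This gives the conclusion of Theorem 2 in \cite{CHD} at the sample size of Corollary \ref{cor:size}. Corrupting a fraction $\beta$ of the labels arbitrarily costs at most $2\beta D$.

\section{Applications to other Settings}
Since Theorem \ref{thm:upper} needs no smoothness, it also applies to spaces whose sup-norm covering numbers are infinite. We give two examples.

\subsection{The Classification Problem}
Suppose that the labels and the hypotheses take values in $\{0,1\}$. As noted in \cite{CHD}, the classifier that predicts $1$ with probability $\ov h_n(x)$ has error $l(\ov h_n)$. If $\mc H$ has VC dimension $d_0\ge1$, the classical bound $\mc R_m\le C\sqrt{d_0/m}$ \cite{BLM} applies. The last two terms of \eqref{eq:main} then sum to at most $C\sqrt{\tau(d_0+\ln(2v/\delta))/n}$, for every prior and every $\alpha$.

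\subsection{When the Hypothesis Space Is Countable}
For $0<s\le1$ and nonnegative numbers $a_h$, we have $(\sum_ha_h)^s\le\sum_ha_h^s$. This inequality is commonly used in the analysis of Bayesian posteriors \cite{Zhang}. Combined with the proof of Lemma \ref{lem:basic}(a), it gives
\[ \mc G_m(\mu,t)\le\frac{\ln\sum_h\mu(\{h\})^s}{stm}+\frac{stD^2}2. \]
Take any sequence of distinct measurable hypotheses $h_1,h_2,\dots$ with $\mu(\{h_j\})=2^{-j}$. The sum is at most $2/s$. Choosing $s=\sqrt{(\ln m)/m}$ gives $\mc G_m(\mu,t)=O(\sqrt{(\ln m)/m})$ for fixed $t$. So for every fixed $\alpha$ and $\epsilon>0$, we have $\Prb(l(\ov h_n)\le\inf_jl(h_j)+\epsilon)\to1$, even if the empirical losses do not converge uniformly.

\section{Conclusion}
The overfitting of the BWA algorithm is measured by the soft Rademacher complexity of its prior. V-geometric ergodicity enters through one time scale $\tau$, which divides the sample size and multiplies the learning rate inside this complexity. The resulting bound has the right worst-case order for each hypothesis space and remains valid under label noise. On large H\"older balls, it shows that averaging generalizes from polynomially fewer examples than uniform convergence requires, provided that the prior gives enough mass to good hypotheses.

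\end{document}
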